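# Identifying Noisy Partial Labelers by Partial Fractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial labelers are heuristics that vote for sets of classes. Yu, Ding, and Bach (2022) introduced a label model for them and proved that it is generically identifiable up to label swapping. Their proof rests on Kruskal's uniqueness theorem for tensor decompositions. The known elementary substitutes for that theorem compute eigenvectors and then assemble the model from them in several stages. We prove the same result, under the same hypothesis, from a single identity. For each pattern of votes, we write down a rational function of one variable that depends only on the observed distribution. Its partial fraction coefficients are the joint probabilities of that pattern and each class. The proof is self-contained and needs no tensor theorem, eigenvectors, or rescaling.

## 1 INTRODUCTION

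Programmatic weak supervision replaces hand labeling with the votes of imperfect heuristics (Ratner et al., 2016). Yu et al. (2022) extended it to *partial labeling functions* (PLFs), whose votes are sets of classes. For example, if the classes are {`CAR`, `BICYCLE`, `MOTORBOAT`, `CANOE`}, a wheel detector can vote for {`CAR`, `BICYCLE`}, and an engine detector for {`CAR`, `MOTORBOAT`}. Combining such votes requires knowing how accurate each PLF is, although no true label is ever seen. The main theorem of Yu et al. gives a condition under which the distribution of the votes determines these accuracies.

The existing proof has two parts. It shows that three matrices of conditional probabilities generically have large Kruskal rank, and then it invokes the theorem of Kruskal (1977). The uniqueness argument lies entirely inside that citation.

Only a special case of Kruskal's theorem is needed, and that case has a classical spectral proof (see Allman et al., 2015, Theorem 3). Substituting it gives the simplest earlier route that we know. This route must still (1) characterize two of the unknown matrices by eigenvector problems, (2) normalize the eigenvectors and order them consistently, (3) pass from square submatrices to all possible votes, and (4) solve for the class balance. These stages arise because the model is recovered one factor at a time.

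We instead recover the joint distribution of the votes $G$ and the label $Y$ directly. For every vote pattern $g$, we define vectors $r,s$ and a matrix $M(x)$ from observed probabilities such that

$$
r^{\top}M(x)^{-1}s=\sum_{j=1}^{k}\frac{P(G=g,\,Y=j)}{x-c_j}. \tag{1}
$$

Here $k$ is the number of classes, and $c_j$ is the probability that one fixed PLF casts one fixed vote on class $j$. The left side is observable. The numbers $c_j$ are generically distinct, so the numerators on the right are determined up to their order. Equation (1) follows from cancelling two matrices against their inverses, and it replaces all four stages above.

## 2 RELATED WORK

Label models with conditionally independent voters go back to Dawid and Skene (1979). Allman et al. (2009) developed the standard approach to their identifiability: merge the observed variables into three groups, verify a rank condition at one parameter value, and apply Kruskal's theorem. Yu et al. (2022) adapted this approach to PLFs by verifying the rank condition for perfectly accurate labelers. We keep both the grouping and their choice of test point. Kruskal's theorem itself has received newer proofs (Rhodes, 2010; Taveira Blomenhofer and Lovitz, 2026), which handle rank-deficient cases that are not needed here.

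The closest work is on spectral identification of latent class models. The matrix pencil $M(x)$, whose determinant vanishes at the $c_j$, goes back at least to Anderson (1954). Versions of the method appear in tensor decomposition, where it is associated with Jennrich (Harshman, 1970; Leurgans et al., 1993), and in phylogenetics (Chang, 1996). Modern accounts include Allman et al. (2015), Bonhomme et al. (2016), and Gordon et al. (2023, Section 3.1). These works diagonalize observable matrices and then solve for the remaining parameters. Gordon et al. (2021) instead compute the moments $\sum_j P(Y=j)c_j^d$, apply Prony's method, and recover the other variables afterward. Those moments are the coefficients at infinity of Equation (1) summed over $g$.

The algebra behind Equation (1) also has precedents. Hidden matrices cancel in a similar way in the observable representation of hidden Markov models (Hsu et al., 2012) and in causal identification with proxies (Miao et al., 2018). In systems theory, $r^\top M(x)^{-1}s$ is a transfer function. Its expansion by poles is standard, and Mayo and Antoulas (2007) build such functions from data. Our contribution is the choice of $r$ and $s$ that makes the residues equal to the entries of $P(G,Y)$, together with the resulting proof. We are not aware of an earlier identifiability proof in this form.

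## 3 IDENTIFIABILITY FOR PLFs

We first recall PLFs (Section 3.1), and then the label model and its identifiability theorem (Section 3.2). The model and the theorem are due to Yu et al. (2022).

### 3.1 Partial Labeling Functions

Let $\mathcal Y=\{1,\dots,k\}$ be the set of classes. A PLF $G_i$ comes with a family $T(G_i)$ of nonempty proper subsets of $\mathcal Y$. On each example, it either votes for a member of $T(G_i)$ or abstains, which is recorded as the output $\mathcal Y$. Write

$$
N_{ij}=\{t\in T(G_i): j\in t\},\qquad N_{ij}^{\mathrm C}=\{t\in T(G_i): j\notin t\}.
$$

The definition of a PLF requires both families to be nonempty for every class $j$.

### 3.2 Label Model

**Setup** Examples are independent and identically distributed, so it suffices to consider one. Let $Y$ be its hidden class, and let $G=(G_1,\dots,G_n)$ be the outputs of the $n$ PLFs. The parameters $\Theta=(\pi,\alpha,\beta)$ are a class balance $\pi$ in the probability simplex, accuracies $\alpha_{ij}\in[0,1]$, and propensities $\beta_i\in[0,1]$.

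**Joint Distribution** The class has distribution $P(Y=j)=\pi_j$. Given $Y$, the outputs are independent, with

$$
P(G_i=t\mid Y=j)=
\begin{cases}
1-\beta_i, & t=\mathcal Y,\\
\beta_i\alpha_{ij}/|N_{ij}|, & t\in N_{ij},\\
\beta_i(1-\alpha_{ij})/|N_{ij}^{\mathrm C}|, & t\in N_{ij}^{\mathrm C}.
\end{cases} \tag{2}
$$

**Identifiability** Let $\Theta$ and $\Theta'$ have joint distributions $P$ and $P'$. They agree *up to label swapping* if some permutation $\sigma$ of $\mathcal Y$ satisfies

$$
P'(G=g,\,Y=\sigma(j))=P(G=g,\,Y=j)\qquad\text{for all } g,j. \tag{3}
$$

A property is *generic* if it fails only on a set of parameters of Lebesgue measure zero.

**Theorem 1** (Yu et al., 2022). Suppose that the PLFs are split into three disjoint nonempty groups $S_1,S_2,S_3$. Suppose also that, for each $S\in\{S_1,S_2\}$ and each class $a$, there are sets $t_i\in T(G_i)$ with

$$
\bigcap_{G_i\in S}t_i=\{a\}.
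$$

Then the model is generically identifiable up to label swapping. That is, for generic $\Theta$, every $\Theta'$ with $P'(G)=P(G)$ satisfies Equation (3) for some $\sigma$, and $\Theta'$ is determined by $\Theta$ and $\sigma$.

Appendix B contains the proof. The competing value $\Theta'$ is arbitrary and need not be generic. The proof uses the hypothesis on $S_1$ and $S_2$ to make $M(x)$ invertible, and it uses one PLF from $S_3$ to give each class its own pole $c_j$. Because the poles do not depend on $g$, a single permutation serves for all vote patterns.

Informally, the hypothesis says that each of two groups can single out any class by a suitable combination of votes. In the example of Section 1, a wheel detector and an engine detector form such a group, provided that each votes for the complementary pair when its attribute is absent. Two such groups and any fifth PLF satisfy the theorem.

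## 4 CONCLUSION

We have proved the identifiability theorem for noisy partial labelers by exhibiting the joint distribution of votes and labels as the residues of observable rational functions. The identity uses only conditional independence of the three groups. It can therefore be reused for other label models, where the remaining task is to check that two determinants are nonzero and $k$ numbers are distinct.

## A LIMITATIONS

Theorem 1 concerns the exact distribution of the votes, and we make no claim about the stability of Equation (1) as an estimator. Our argument also does not prove Kruskal's theorem in general, because it relies on two of the three groups having full rank.

## B PROOF OF THEOREM 1

**Background** Besides matrix algebra, we use two elementary facts. First, the zero set of a nonzero real polynomial has measure zero, by Fubini's theorem and induction on the number of variables. Second, partial fractions are unique: the values of a finite sum $\sum_j d_j/(x-c_j)$ for large $x$ determine its residue $\sum_{j:\,c_j=c}d_j$ at every point $c$. Indeed, these values determine the rational function, and we can multiply it by $x-c$ and let $x\to c$.

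*Proof of Theorem 1.* Write $G=(U,V,W)$ for the outputs of the groups $S_1,S_2,S_3$. For each class $a$, the hypothesis supplies a value $u_a$ of $U$ and a value $v_a$ of $V$, each consisting of non-abstaining votes with intersection $\{a\}$. Number the PLFs so that $G_n\in S_3$, and fix any $t\in T(G_n)$. Define $k\times k$ matrices $A,B$ and numbers $c_j$ by

$$
A_{aj}=P(U=u_a\mid Y=j),\qquad B_{bj}=P(V=v_b\mid Y=j),\qquad c_j=P(G_n=t\mid Y=j).
$$

**The Exceptional Set** We exclude the parameters at which any of the polynomials

$$
\pi_j,\qquad \beta_i,\qquad \det A,\qquad \det B,\qquad c_j-c_l\quad(j\ne l) \tag{4}
$$

vanishes. To see that none is identically zero, fix any positive $\pi$ and $\beta$. When all accuracies equal 1, Equation (2) shows that $A_{aj}\neq0$ exactly when $j$ belongs to every vote in $u_a$, that is, when $j=a$. Thus $A$ is diagonal and invertible there, and so is $B$. Also, changing $\alpha_{nj}$ changes $c_j$ but not $c_l$. The excluded set therefore has measure zero.

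**The Identity** In this step the parameters are arbitrary. For a vote pattern $g=(u,v,w)$ and a real number $x$, define a $k\times k$ matrix $M(x)$ and vectors $r,s\in\mathbb R^k$ by

$$
\begin{aligned}
M(x)_{ab}&=x\,P(U=u_a,V=v_b)-P(U=u_a,V=v_b,G_n=t),\\
r_b&=P(U=u,V=v_b,W=w),\\
s_a&=P(U=u_a,V=v).
\end{aligned}
$$

They depend on the parameters only through $P(G)$. Put

$$
p_j=\pi_jP(U=u,W=w\mid Y=j),\qquad q_j=\pi_jP(V=v\mid Y=j).
$$

Since $U,V,W$ are independent given $Y$, we have $p_jq_j=\pi_jP(G=g,Y=j)$ and

$$
M(x)=A\,\operatorname{diag}\big(\pi_j(x-c_j)\big)\,B^{\top},\qquad r=Bp,\qquad s=Aq. \tag{5}
$$

Whenever $M(x)$ is invertible, so are its three square factors. Then $A$ and $B$ cancel, which gives Equation (1):

$$
r^{\top}M(x)^{-1}s=\sum_{j}\frac{p_jq_j}{\pi_j(x-c_j)}=\sum_{j}\frac{P(G=g,Y=j)}{x-c_j}.
$$

**Comparing Residues** Let $\Theta$ lie outside the exceptional set, and let $\Theta'$ be any parameter value with $P'(G)=P(G)$. Write $c'_l=P'(G_n=t\mid Y=l)$. The two values give the same $M(x)$, $r$, and $s$. By Equation (5) for $\Theta$, the matrix $M(x)$ is invertible for all $x>1$. The identity therefore applies to both values, and

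$$
\sum_{j}\frac{P(G=g,Y=j)}{x-c_j}=\sum_{l}\frac{P'(G=g,Y=l)}{x-c'_l}\qquad\text{for all } g \text{ and all } x>1.
$$

The $c_j$ are distinct, so taking the residue at $c_j$ gives

$$
P(G=g,Y=j)=\sum_{l:\;c'_l=c_j}P'(G=g,Y=l).
$$

The $k$ index sets $\{l:c'_l=c_j\}$ are disjoint subsets of $\mathcal Y$ that do not depend on $g$. None is empty, because the left side sums over $g$ to $\pi_j>0$. Hence they are singletons $\{\sigma(j)\}$ for a permutation $\sigma$, and Equation (3) holds.

Finally, Equations (2) and (3) give

$$
\pi'_{\sigma(j)}=\pi_j,\qquad \beta'_i=\beta_i,\qquad \alpha'_{i,\sigma(j)}=P\big(\sigma(j)\in G_i \,\big|\, Y=j,\ G_i\ne\mathcal Y\big),
$$

where the conditioning event has probability $\pi_j\beta_i>0$. So $\Theta$ and $\sigma$ determine $\Theta'$. ∎

The polynomials in (4) were shown to be nonzero as functions of $\alpha$ for every positive $\pi$ and $\beta$. The same proof therefore covers a fixed positive class balance, as well as PLFs that never abstain ($\beta_i=1$).
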